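\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,parskip,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TTE}{\mathrm{TTE}}
\newcommand{\hTTE}{\widehat{\mathrm{TTE}}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}

\title{The Limits of Unit Randomization over Several Rounds\\
under Low Order Neighborhood Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an outcome depends on the treatments of $d$ neighbors through interactions of
order $\beta$, one Bernoulli experiment gives an unbiased estimate of the total
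treatment effect, at a price of about $d^\beta$ in variance. We determine how far
this price can be lowered by $T$ rounds of experimentation without carryover. The
design may adapt to earlier outcomes but may not consult the network. The estimator
knows the network, and risk is the worst-case mean squared error over bounded models
on directed networks with $n\ge 8d$ individuals. Fix $T$ and $\beta<d$, and let
baselines drift between rounds. Then the minimax risk is of order
$\min\{1,d^{2\lceil\beta/(2T)\rceil}/n\}$, and Bernoulli rounds at the
Gauss--Tur\'an quadrature nodes attain it. We also find the sharp rate in $n$, $d$
and $p$ when each round may treat only a fraction $p\le1/3$ of the population. For
stable baselines, such a budget held fixed, $T\le\beta$ and large $d$, the risk is
of order $\min\{1,d^{1+\lfloor\beta/T\rfloor}/n\}$. Finally, for arbitrary
neighborhood interference with drifting baselines and no budget, order
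$\sqrt{d/\log d}$ rounds are necessary and sufficient for a risk of
$\mathrm{poly}(d)/n$.
\end{abstract}

\section{Introduction}

An organization deciding whether to launch a feature wants to know its \emph{total
treatment effect} (TTE): the change in the mean outcome when it moves from treating
nobody to treating everybody. If people respond to the treatments of their friends,
an ordinary A/B test shows almost no one in either condition. One remedy is to build
the network into the randomization. Many experimentation platforms, however, can
only assign individuals, and bring in the network when the data are analyzed.

Cortez, Eichhorn and Yu \cite{snipe} showed that this can be enough. Suppose that
each of $n$ outcomes is a polynomial of degree $\beta$ in the treatments of at most
$d$ neighbors. Under a Bernoulli$(p)$ design and for fixed $\beta$, their estimator
SNIPE is unbiased with variance $O(d^{\beta+2}/(np^\beta))$. They also gave a lower
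bound of order $1/(np^\beta)$, which does not involve $d$. The power of $d$ decides
whether the method is usable. With a hundred neighbors and fourth order
interactions, it can outweigh the size of any population.

The same platforms often run a test several times at different treatment
probabilities. With $\beta+1$ measurements and baselines that do not change,
polynomial interpolation gives a variance of order at most $d^2/n$ at a fixed budget
\cite{rollout}. This leaves two questions. What can be done with fewer measurements?
And what can be done when baselines drift, so that outcome levels from different
weeks are not comparable?

Averaging $T$ independent copies of SNIPE divides its variance by $T$. We show that
$T$ rounds can instead divide the \emph{exponent} $\beta$ by $T$, and that no design
that ignores the network does better. Table~\ref{tab} places the rates next to the
earlier ones. Our contributions are as follows.

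\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lllll}
\toprule
Baselines & Rounds & Budget & Mean squared error & Source\\
\midrule
Either & $1$ & $p$ & $\Omega(1/(np^\beta))$, $O(d^{\beta+2}/(np^\beta))$
 & \cite{snipe}\\
Stable & $\beta+1$ & $p$ & $O(d^2/(np^{2\beta}))$ & \cite{rollout}\\
\midrule
Drifting & $T$ & none & $\Theta(d^{2\lceil\beta/(2T)\rceil}/n)$
 & Thm.~\ref{thm:drift}(a)\\
Drifting & $T$ & $1/d\le p\le1/3$
 & $\Theta(d\,(dp)^{\lceil\beta/T\rceil}/(np^{2\beta}))$ & Thm.~\ref{thm:drift}(b)\\
Drifting & $T$ & $p\le\min\{1/d,1/3\}$ & $\Theta(d^{\beta+1}/(np^\beta))$
 & Thm.~\ref{thm:drift}(b)\\
Stable & $T\le\beta$ & fixed $p\le1/3$ & $\Theta(d^{1+\lfloor\beta/T\rfloor}/n)$
 & Thm.~\ref{thm:stable}\\
\bottomrule
\end{tabular}
\caption{Rates for fixed $\beta$ and $T$, large $d$ and $n\ge8d$, each capped at a
constant. The last four rows are minimax over all estimators and all adaptive
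designs that do not consult the network.}
\label{tab}
\end{table}

\begin{enumerate}[label=(\arabic*)]
\item We turn any quadrature rule that uses derivatives into an unbiased estimator
of the TTE, and bound its variance on every network of degree at most $d$. SNIPE and
the estimator of \cite{rollout} are the two extreme cases.
\item We prove the lower bounds in Table~\ref{tab}. They cover biased and nonlinear
estimators, and designs that choose whom to treat after seeing all earlier outcomes.
\item With drifting baselines and no budget, we show that the optimal Bernoulli
schedule is unique when $2T$ divides $\beta$. Every other fixed schedule loses a
factor of $d$ in large populations, whatever estimator is used.
\item In the same setting, with bounded outcomes, we let $\beta$ and $T$ grow with
$d$. We determine the risk up to polynomial factors in $d$ and constants in the
exponent. For arbitrary neighborhood interference the exponent has order $d/T^2$.
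\end{enumerate}

For a concrete case, take $\beta=4$. The best single round has risk of order
$\min\{1,d^4/n\}$. Now run two tests, at probabilities $\frac12\pm\frac1{2\sqrt3}$
(about $21\%$ and $79\%$), and average the two SNIPE estimates computed \emph{as if
the model were linear}. The average is exactly unbiased and has variance at most
$6d^2/n$, however the bounded baselines move between the tests.

\section{Related Literature}

The model and the one-round problem come from \cite{snipe}. The closest multi-round
work is the staggered rollout of \cite{rollout}, which extends the additive case of
\cite{yabc}. It fits the mean outcome as a polynomial in the treatment probability,
needs $\beta+1$ measurements, and does not use the network at all. Later papers
combine rollouts with clustering \cite{twostage} or use them to select an outcome
model \cite{boyarsky}. We know of no earlier minimax rates for $2\le T\le\beta$
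rounds in this model, or for arbitrarily drifting individual baselines.

Designs that use the network form a separate line of work. Eichhorn et al.\
\cite{cluster} extend SNIPE to cluster designs. The conflict graph design
\cite{conflict} attains $O(d^2/n)$ in one round under arbitrary neighborhood
interference on an undirected network. Minimax theory in which the design may depend
on the network is developed in \cite{khs,karwa}. Our lower bounds measure the cost
of giving up that freedom.

Several ingredients are borrowed. Estimating the first derivative of the mean
outcome from one Bernoulli experiment goes back to \cite{hlw,liwager}, and
\cite{snipe} notes its agreement with SNIPE at $\beta=1$. Integrating such
derivatives along the diagonal of the cube is Owen's device in cooperative game
theory \cite{owen}. Gaussian quadrature with derivatives is due to Tur\'an
\cite{turan}, and inequality \eqref{eq:drop} is a case of the variance drop lemma
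\cite{madiman}. The lower bounds use a form of the van Trees inequality \cite{gill}
in which the direction of perturbation depends on the data. One step uses the idea
of maximal leakage \cite{issa}. We include proofs of these statements in the forms
that we need.

\section{Model}

\subsection{Causal Network}

The network $G$ is a directed graph on $[n]$ with all self-loops. We write $\cN_i$
for the in-neighborhood of $i$. All in-degrees and out-degrees, counting the loop,
are at most $d$.

\subsection{Potential Outcomes Model}

In round $t\in[T]$ the experimenter assigns treatments $\bz^t\in\{0,1\}^n$ and
observes $Y_i^t(\bz^t)$ for every $i$. A measurement taken before anyone is treated
counts as a round.

\begin{assumption}[Low order effects without carryover]\label{as}
For all $i$ and $t$,
\[
Y_i^t(\bz)=c^t_{i,\varnothing}
+\sum_{\cS\subseteq\cN_i,\ 1\le|\cS|\le\beta}c_{i,\cS}\prod_{j\in\cS}z_j .
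\]
\end{assumption}

Only the baseline $c^t_{i,\varnothing}$ may depend on the round. An \emph{instance}
is a network together with such coefficients. We use three nested classes of
instances, $\cM_{\rm stable}\subseteq\cM_{\rm drift}\subseteq\cM_{\rm bdd}$.
\begin{itemize}
\item $\cM_{\rm drift}$ requires
$|c^t_{i,\varnothing}|+\sum_{\cS\neq\varnothing}|c_{i,\cS}|\le1$ for all $i,t$. This
is the condition $Y_{\max}\le1$ of \cite{snipe}, imposed in each round.
\item $\cM_{\rm stable}$ also requires that $c^t_{i,\varnothing}$ not depend on $t$.
\item $\cM_{\rm bdd}$ requires only that $|Y_i^t(\bz)|\le1$ for all $i,t,\bz$. At
$\beta=d$ it allows arbitrary neighborhood interference.
\end{itemize}
Replacing the bound $1$ by $Y_{\max}$ multiplies every risk below by $Y_{\max}^2$.

\subsection{Causal Estimand and Randomized Design}

The estimand $\TTE=\frac1n\sum_i(Y_i^t(\mathbf 1)-Y_i^t(\mathbf 0))$ is the same in
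every round.

A design is \emph{network-blind} if each $\bz^t$ is a measurable function of a
random seed and of the assignments and outcomes of earlier rounds. Neither the
function nor the law of the seed may depend on the instance. This covers Bernoulli
and complete randomization, rollouts, crossovers, and schemes that try to infer the
network from outcomes and then target it. A design has \emph{budget} $p$ if it never
treats more than $pn$ individuals in a round, so $p=1$ is no restriction.

An estimator is any measurable function of $G$, the seed, and all assignments and
outcomes. For each of the three classes, define
\[
R_\bullet(p)=\inf_{\substack{\text{network-blind designs}\\ \text{with budget }p}}\
\inf_{\hTTE}\ \sup_{\cM_\bullet}\ \E\big[(\hTTE-\TTE)^2\big].
\]

Our upper bounds use simple designs. In a \emph{Bernoulli schedule}
$(p_1,\dots,p_T)$, all assignments are drawn in advance, and $\bz^t$ has independent
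Bernoulli$(p_t)$ coordinates. The rounds may be coupled in any way that does not
depend on the instance. In particular, they may be nested, as in a staggered
rollout.

\section{Estimator}

Let $F_t(x)$ be the expected mean outcome in round $t$ under Bernoulli$(x)$
assignment. By Assumption~\ref{as},
\[
F_t(x)=\frac1n\sum_{i=1}^n\Big(c^t_{i,\varnothing}
+\sum_{\cS\ne\varnothing}c_{i,\cS}\,x^{|\cS|}\Big).
\]
These polynomials have degree at most $\beta$ and differ only by constants. Writing
$F'$ for their common derivative, we have $\TTE=\int_0^1F'(x)\,dx$.

\subsection{Building Intuition with Two Rounds}

SNIPE for a linear model is
$\frac1n\sum_iY_i\sum_{j\in\cN_i}\frac{z_j-p}{p(1-p)}$. Whatever the true order of
interactions, its expectation is $F'(p)$. The two-point Gauss rule says that
\[
\int_0^1F'(x)\,dx=\tfrac12F'\big(\tfrac12-\tfrac1{2\sqrt3}\big)
+\tfrac12F'\big(\tfrac12+\tfrac1{2\sqrt3}\big)
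\]
whenever $F'$ has degree at most three. This is the example from the introduction.
Higher derivatives can be estimated too, but each further order multiplies the
variance by about $d$. The aim is therefore to integrate $F'$ using derivatives of
the lowest possible order.

\subsection{The Quadrature Estimator in the General Setting}

For a Bernoulli schedule with $0<p_t<1$ and for $0\le r\le\beta$, put
\[
W^t_{i,r}=\sum_{\cS\subseteq\cN_i,\ |\cS|=r}\ \prod_{j\in\cS}
\frac{z_j^t-p_t}{p_t(1-p_t)},\qquad
\sigma_{t,r}^2=\binom dr\big(p_t(1-p_t)\big)^{-r}.
\]
We call numbers $(a_{t,r})$ an \emph{exact rule} if
\[
F(1)-F(0)=\sum_{t=1}^T\sum_{r=0}^\beta a_{t,r}\frac{F^{(r)}(p_t)}{r!}
\quad\text{for every polynomial $F$ of degree at most $\beta$.}
\]
The rule is \emph{level-free} if $a_{t,0}=0$ for all $t$. Its estimator is
\[
\hTTE_a=\frac1n\sum_{t=1}^T\sum_{i=1}^nY_i^t(\bz^t)
\sum_{r=0}^\beta a_{t,r}W^t_{i,r}.
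\]

\subsection{Connection to Other Estimators}

With one round, Taylor's formula gives $a_{1,r}=(1-p_1)^r-(-p_1)^r$, and $\hTTE_a$
is SNIPE. With $\beta+1$ rounds and only the terms $r=0$, it is the Lagrange
estimator of \cite{rollout}. Hermite interpolation supplies the rules in between.

Without a budget we can also place the nodes freely. For an integer $s\ge0$, let
$\omega$ minimize $\int_0^1\omega^{2s+2}$ among monic polynomials of degree $T$. Its
zeros are the \emph{Gauss--Tur\'an nodes} of order $s$. For $s=0$ they are the
Gauss--Legendre nodes.

\section{Properties of the Estimator and Minimax Risk}

\begin{theorem}\label{thm:est}
Let $(a_{t,r})$ be an exact rule, and consider an instance in $\cM_{\rm bdd}$. If
the rule is level-free or the baselines are stable, then $\hTTE_a$ is unbiased. In
all cases,
\[
\Var\big[\hTTE_a\big]\le\frac dn\Big(\sum_{t,r}|a_{t,r}|\,\sigma_{t,r}\Big)^2 .
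\]
\end{theorem}

The proof is in Appendix~\ref{app:est}. For the two-point Gauss rule,
$p_t(1-p_t)=1/6$, which gives the bound $6d^2/n$ quoted earlier.

\subsection{Minimax Risk at a Fixed Order of Interactions}

\begin{theorem}[Drifting baselines]\label{thm:drift}
Let $\beta,T\ge1$, $d\ge\beta+1$ and $n\ge8d$. The following hold up to factors that
depend only on $\beta$ and $T$.
\begin{enumerate}[label=(\alph*)]
\item With no budget,
\[
R_{\rm drift}(1)\asymp\min\Big\{1,\ \frac{d^{\,2\lceil\beta/(2T)\rceil}}n\Big\}.
\]
The second term is attained by an unbiased estimator under the Bernoulli schedule at
the Gauss--Tur\'an nodes of order $\lceil\beta/(2T)\rceil-1$.
\item For every $0<p\le1/3$,
\[
R_{\rm drift}(p)\asymp\min\Big\{1,\ \frac{d\,(dp)^{\lceil\beta/T\rceil}}{np^{2\beta}},
\ \frac{d^{\beta+1}}{np^\beta}\Big\}.
\]
The lower bound also holds for every Bernoulli schedule with all $p_t\le p$.
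\end{enumerate}
\end{theorem}

At $T=1$, part (b) and Theorem~\ref{thm:est} close the gap in \cite{snipe}. For
$p\le1/3$, SNIPE has worst-case variance of order $d^{\beta+1}/(np^\beta)$ whenever
this is below one, and no estimator has a better rate. For $T\ge2$ there is a
transition at $dp=1$. If an individual expects fewer than one treated neighbor, a
fixed number of extra rounds changes only the constant.

\begin{theorem}[Stable baselines]\label{thm:stable}
Let $1\le T\le\beta$ and $0<p\le1/3$. There is $d_0=d_0(\beta,T)$ such that, for
$d\ge d_0$ and $n\ge8d$,
\[
R_{\rm stable}(p)\asymp\min\Big\{1,\ \frac{d^{\,1+\lfloor\beta/T\rfloor}}n\Big\},
\]
up to factors that depend only on $\beta$, $T$ and $p$.
\end{theorem}

Thus, at a fixed budget and with $T\le\beta$, protection against arbitrary drift
costs at most one factor of $d$. When $T$ divides $\beta$ it costs only a constant.
The next result shows that the choice of probabilities can matter as much as the
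drift.

\begin{theorem}[Uniqueness of the schedule]\label{thm:unique}
Suppose that $2T$ divides $\beta$, $d\ge\beta+1$ and $n\ge8d$. Fix a Bernoulli
schedule that is not an ordering of the Gauss--Tur\'an nodes of order
$\beta/(2T)-1$. Then every estimator has worst-case mean squared error over
$\cM_{\rm drift}$ at least $c\min\{1,d^{1+\beta/T}/n\}$, where $c>0$ depends only on
$\beta$ and the schedule.
\end{theorem}

The lower bounds share one idea. Take a network of hidden groups, in which $d-1$
individuals respond to the same $d-1$ sources. A network-blind design treats nearly
the same fraction of every group, with deviations of order $d^{-1/2}$. Consider a
change in the response curve that moves the TTE but is flat to high order at each of
the $T$ treated fractions. Small changes in the groups' own parameters then absorb
it completely. A polynomial of degree $\beta$ can be flat to order about $\beta/T$
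at $T$ points, and this produces the exponents.

Adaptivity raises two difficulties. The treated fractions are unknown when the
instance is chosen, so the flat direction must be selected after the experiment
(Lemma~\ref{lem:vt}). Outcomes also carry information about the groups, which a
design could use in later rounds. Lemmas~\ref{lem:leak} and~\ref{lem:cells} show
that this gains only constant factors. Appendix~\ref{app:upper} proves the upper
bounds, and Appendices~\ref{app:tools}--\ref{app:stable} prove the lower bounds.

\subsection{Growing Order and Arbitrary Neighborhood Interference}

The constants above depend on $\beta$ and $T$. Our last result is coarser but
uniform in both. Define
\[
\Lambda=\frac\beta T\,\log\Big(1+\frac d{\beta T}\Big).
\]

\begin{theorem}\label{thm:uniform}
There are universal constants $c,C>0$ such that, for all $d\ge2$, $1\le\beta\le d$,
$1\le T\le d$ and $n\ge8d$,
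\[
d^{-C}\min\Big\{1,\frac{e^{c\Lambda}}n\Big\}\ \le\ R_{\rm bdd}(1)\ \le\
\frac{d^Ce^{C\Lambda}}n .
\]
The upper bound is attained by an unbiased estimator under the Bernoulli schedule
$p_t=\sin^2\big((2t-1)\pi/(4T)\big)$.
\end{theorem}

When $\beta\ge d/T$ we have $\Lambda\asymp d/T^2$. In this range the low order
assumption changes the exponent by at most a constant factor, while extra rounds
reduce it quadratically. At $\beta=d$ and $T=1$ we recover the exponential cost
familiar from the Horvitz--Thompson estimator. At $\beta=d$ in general,
$\sup_{n\ge8d}nR_{\rm bdd}(1)$ is polynomial in $d$ if and only if
$T=\Omega(\sqrt{d/\log d})$.

\begin{remark}
The factor $d^{-C}$ in the lower bound cannot be replaced by a constant. Treating
everybody or nobody by a fair coin in each round gives risk $O(1/T)$. That risk does
not decrease with $n$. Theorem~\ref{thm:uniform} describes how much a large
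population can add.
\end{remark}

\section{Conclusions and Future Work}

For a platform that cannot randomize by network, $T$ rounds reduce the effective
order of interference from $\beta$ to about $\beta/T$, provided that the budget
allows $dp$ to be large. For fixed $\beta$ and $T$, Bernoulli schedules fixed in
advance attain the optimal rates in all the settings above. Adapting to outcomes
does not improve them. Several questions remain.

\paragraph*{Particular Networks}
Our lower bounds use directed networks with heavily shared neighborhoods. Other
networks can be easier, and the best schedule may then depend on the network.

\paragraph*{Sharper Rates}
Theorem~\ref{thm:stable} does not give the dependence on a vanishing budget.
Theorem~\ref{thm:uniform} leaves the constant in the exponent open.

\paragraph*{Carryover}
The lower bounds remain valid in any larger model that allows carryover. The upper
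bounds require each outcome to depend only on the current assignment, and we do not
know the rates without this condition.

\appendix

\section{Proof of Theorem~\ref{thm:est}}\label{app:est}

\paragraph*{Unbiasedness}
The likelihood ratio of Bernoulli$(x)$ to Bernoulli$(p_t)$ assignment on $\cN_i$ is
\[
\prod_{j\in\cN_i}\Big(1+(x-p_t)\frac{z_j^t-p_t}{p_t(1-p_t)}\Big)
=\sum_{r\ge0}(x-p_t)^r\,W^t_{i,r},
\]
where $W^t_{i,r}$ is given by the same formula for $r>\beta$. Multiply by $Y_i^t$,
take expectations, average over $i$, and compare powers of $x-p_t$. This gives
$\E[\frac1n\sum_iY_i^tW^t_{i,r}]=F_t^{(r)}(p_t)/r!$. The polynomial $F_t^{(r)}$ does
not depend on $t$ if $r\ge1$ or if the baselines are stable. Exactness of the rule
now gives the claim.

\paragraph*{Variance Bound}
Suppose that the $z_j$ are independent and that $f_i$ depends only on
$(z_j)_{j\in\cN_i}$. Expand each $f_i$ in the orthonormal basis of products of
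standardized $z_j$, with coefficients $\hat f_i(\cS)$. A nonempty $\cS$ lies in at
most $d$ neighborhoods, so Cauchy--Schwarz gives
\begin{equation}\label{eq:drop}
\Var\Big[\sum_if_i\Big]=\sum_{\cS\ne\varnothing}\Big(\sum_i\hat f_i(\cS)\Big)^2
\le d\sum_i\E[f_i^2].
\end{equation}
Take $f_i=Y_i^tW^t_{i,r}$. The products in $W^t_{i,r}$ are orthogonal and
$|Y_i^t|\le1$, so $\E[f_i^2]\le\sigma_{t,r}^2$. Hence $\frac1n\sum_if_i$ has standard
deviation at most $\sqrt{d/n}\,\sigma_{t,r}$. The triangle inequality in $L^2$
completes the proof, for any coupling of the rounds. \qed

\section{Proofs of the Upper Bounds}\label{app:upper}

From here on, $c$ and $C$ denote positive constants that may change between lines.
They may depend on the quantities allowed in the theorem being proved.

We use two classical inequalities \cite{be}. Bernstein's says that a real
trigonometric polynomial $\Gamma$ of degree $N$ has
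$\|\Gamma'\|_\infty\le N\|\Gamma\|_\infty$. Markov's says that a polynomial $P$ of
degree $N$ has $\|P'\|_\infty\le2N^2\|P\|_\infty$ on $[0,1]$. In
Theorems~\ref{thm:drift} and~\ref{thm:stable} we have $|\TTE|\le1$, so the estimator
$0$ has risk at most $1$.

\paragraph*{Theorem~\ref{thm:drift}(a)}
Let $s=\lceil\beta/(2T)\rceil-1$. The functional $\int_0^1\omega^{2s+2}$ is strictly
convex and coercive on monic polynomials of degree $T$. Its unique minimizer is
characterized by
\begin{equation}\label{eq:turan}
\int_0^1P\,\omega^{2s+1}=0\quad\text{for all $P$ of degree less than $T$.}
\end{equation}
The minimizer changes sign $T$ times in $(0,1)$. Otherwise the polynomial $P$ with
simple zeros at its sign changes would violate \eqref{eq:turan}. Call its zeros
$p_1,\dots,p_T$.

If $\deg F\le\beta$, then $\deg F'<(2s+2)T$. Write $F'=P\omega^{2s+1}+P_0$ with
$\deg P<T$ and $\deg P_0<(2s+1)T$. By \eqref{eq:turan}, $F(1)-F(0)=\int_0^1P_0$. By
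Hermite interpolation, $P_0$ is a fixed linear function of the values $F^{(r)}(p_t)$
for $1\le r\le2s+1$. This is a level-free exact rule that depends only on $\beta$ and
$T$. Theorem~\ref{thm:est} bounds its variance by $Cd^{2s+2}/n$.

\paragraph*{Theorem~\ref{thm:drift}(b)}
Use nested rounds with $p_t=tp/(2T)$, and let $k=\lceil\beta/T\rceil$. Write
$\tilde F(y)=F(py)=\sum_lf_ly^l$. Since $\deg\tilde F'<kT$, each of
$f_1,\dots,f_\beta$ is a linear combination of the values
\[
\tilde F^{(r)}(t/(2T))=p^rF^{(r)}(p_t),\qquad 1\le r\le k,
\]
with coefficients depending only on $\beta$ and $T$. Also
$F(1)-F(0)=\sum_{l=1}^\beta f_lp^{-l}$. We obtain a level-free exact rule with
$r\le k$ and $|a_{t,r}|\le Cp^{r-\beta}$. Its variance is at most
\[
C\,\frac dn\,p^{-2\beta}\Big(\sum_{r=1}^k(dp)^{r/2}\Big)^2 ,
\]
which is the claimed rate when $dp\ge1$. When $dp<1$, use SNIPE in round $T$ alone.
Its coefficients satisfy $|a_{T,r}|\le1$, so its variance is at most
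$C(d/n)(d/p)^\beta$.

To enforce the budget, treat nobody and report $0$ if the draw of $\bz^T$ has more
than $pn$ ones. By Chebyshev's inequality this adds at most $2/(np)$ to the risk,
which both rates absorb.

\paragraph*{Theorem~\ref{thm:stable}}
Use the same design, with $k=\lfloor\beta/T\rfloor$. Since $\beta<(k+1)T$, the values
$F^{(r)}(p_t)$ for $0\le r\le k$ determine $F$ linearly. This gives an exact rule
that depends only on $\beta$, $T$ and $p$. The risk is at most
$Cd^{k+1}/n+2/(np)$.

\paragraph*{Theorem~\ref{thm:uniform}}
Put $\delta=\pi/(4T)$, $\phi_t=(2t-1)\delta$ and $p_t=\sin^2\phi_t$. For $F$ of degree
at most $\beta$, let
\[
\|F\|_t^2=\sum_{r=1}^\beta\Big(\frac{F^{(r)}(p_t)}{r!\,\sigma_{t,r}}\Big)^2 .
\]
We will find $\kappa\le d^Ce^{C\Lambda}$ such that
\begin{equation}\label{eq:dual}
|F(1)-F(0)|\le\kappa\max_t\|F\|_t\quad\text{for all such }F.
\end{equation}
This suffices. It shows that $F(1)-F(0)$ is a linear functional, of Euclidean norm at
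most $\kappa$, of the vector $(F^{(r)}(p_t)/(r!\,\sigma_{t,r}))_{t,\,r\ge1}$.
Representing the functional by a vector gives a level-free exact rule with
$\sum a_{t,r}^2\sigma_{t,r}^2\le\kappa^2$. By Theorem~\ref{thm:est}, its variance is
at most $d\beta T\kappa^2/n$.

Let $\Gamma(\phi)=F(\sin^2\phi)$, a trigonometric polynomial of degree at most
$2\beta$, and let $M=\|\Gamma'\|_\infty$. By symmetry $M$ is attained in $[0,\pi/2]$,
hence within $\delta$ of some $\phi_t$. Set $k=\lceil9\beta/T\rceil$. Taylor's theorem
and Bernstein's inequality give
\begin{equation}\label{eq:taylor}
M\le\sum_{r=1}^k\frac{|\Gamma^{(r)}(\phi_t)|}{(r-1)!}\,\delta^{r-1}
+\frac{(2\beta\delta)^k}{k!}M .
\end{equation}
The last term is at most $(2e\beta\delta/k)^kM\le M/2$.

For complex $w$ with $|w|\le\delta$, let $x=\sin^2(\phi_t+w)$, so that
$x-p_t=\sin w\,\sin(2\phi_t+w)$. We have $|\sin w|\le1.2|w|$ and $|\cos w|\le1.4$.
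Also $2\sqrt{p_t(1-p_t)}=\sin2\phi_t\ge\sin2\delta\ge\delta$. Therefore
$|x-p_t|\le7|w|\sqrt{p_t(1-p_t)}$. Expanding $F$ at $p_t$ and applying
Cauchy--Schwarz,
\[
|\Gamma(\phi_t+w)-\Gamma(\phi_t)|
\le\|F\|_t\Big(1+\frac{|x-p_t|^2}{p_t(1-p_t)}\Big)^{d/2}
\le\|F\|_t\,e^{25d|w|^2}.
\]
Cauchy's estimate on the circle of radius $\rho=\min\{\delta,\sqrt{k/d}\}$ gives
$|\Gamma^{(r)}(\phi_t)|/r!\le\|F\|_te^{25d\rho^2}\rho^{-r}$ for $r\ge1$. Insert this
in \eqref{eq:taylor} and use $|F(1)-F(0)|\le\pi M/2$. We obtain \eqref{eq:dual} with
\[
\kappa=4Tk^2(\delta/\rho)^ke^{25d\rho^2}.
\]
Finally, let $y=d/(kT^2)$. Then $(\delta/\rho)^2\le1+y$ and
$d\rho^2\le k\min\{1,y\}\le2k\log(1+y)$. Since $k\le9\beta/T+1$ and
$y\le d/(\beta T)$, we also have $k\log(1+y)\le9\Lambda+\log(1+d)$. Hence
$\kappa\le d^Ce^{C\Lambda}$. \qed

\section{Tools for the Lower Bounds}\label{app:tools}

Fix a network-blind design and an estimator. We bound the average risk under a prior
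on instances, and this bounds the worst-case risk from below.

\paragraph*{The Random Network}
Let $D=d-1$ and $m=\lfloor n/(8D)\rfloor$. Then $m\le n/d$ and
$\lambda:=mD/n\in[1/16,1/8]$. Fix disjoint sets $A_1,\dots,A_m$ of size $D$. Among the
other individuals, draw disjoint sets $B_1,\dots,B_m$ of size $D$ uniformly at random.
Put $\cN_i=\{i\}\cup B_\ell$ for $i\in A_\ell$. Everyone outside the sets $A_\ell$ has
$\cN_i=\{i\}$ and outcome zero. All degrees are at most $d$. The members of $A_\ell$
will share one outcome $y_{\ell t}$ in round $t$.

Let $U$ be the set of individuals in no $A_\ell$ or $B_\ell$, so that $|U|\ge3n/4$.
In round $t$, write
\[
x_{\ell t},\quad q_t,\quad q_{\ell t}\qquad
\text{for the treated fractions of}\qquad B_\ell,\quad U,\quad U\cup B_\ell .
\]
Since $D\le|U|$, the number $q_{\ell t}$ lies between $q_t$ and the midpoint
$(x_{\ell t}+q_t)/2$. Under budget $p$, both $q_t$ and $q_{\ell t}$ are at most
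$4p/3$. Given all the sets $B_{\ell'}$ with $\ell'\ne\ell$, the set $U\cup B_\ell$ is
fixed and $B_\ell$ is a uniform $D$-subset of it.

\paragraph*{Perturbations Chosen after the Experiment}
The coefficients will be linear in a vector $\bu$, independent of $G$ and of the seed.
Its coordinates are independent, with density
$\psi(w)=\frac{315}{256}(1-w^2)^4$ on $[-1,1]$. Put
\[
\chi(w)=-(\log\psi)''(w)=\frac{8(1+w^2)}{(1-w^2)^2},
\]
and note that $\E[\chi(u_j)^2]<\infty$.

\begin{lemma}\label{lem:vt}
Suppose that $\TTE=\tau(\bu)$ for a fixed linear map $\tau$. Suppose that the outcomes
of round $t$ are $L_t\bu$, where the matrix $L_t$ is a function of $(G,\bz^t)$. Let
$\bv$ be a function of $(G,\bz^1,\dots,\bz^T)$ with $L_t\bv=0$ for all $t$. Then
\[
\big(\E[\tau(\bv)]\big)^2\le
\E\big[(\hTTE-\TTE)^2\big]\cdot\sum_j\E\big[v_j^2\,\chi(u_j)\big].
\]
\end{lemma}

\begin{proof}
Clipping to the range of $\TTE$, we may assume that $\hTTE$ is bounded. Fix $G$, the
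seed, and a sequence of assignments. This fixes $\bv$ and all the $L_t$. Let $\Omega$
be the set of $\bu$ for which the design produces this sequence. Membership in
$\Omega$, and the value of $\hTTE$ on it, depend only on $(L_t\bu)_t$. Both are
therefore invariant under translation along $\bv$.

The density $\pi$ of $\bu$ is twice continuously differentiable on the whole space and
has compact support. Integrating along lines parallel to $\bv$ gives
\[
\int_\Omega(\hTTE-\tau(\bu))\,\partial_\bv\pi=\tau(\bv)\int_\Omega\pi,
\qquad \int_\Omega\partial_\bv^2\pi=0 .
\]
Let $S=\partial_\bv\log\pi$. Where $\pi>0$, we have
$\partial_\bv^2\pi=\pi\,(S^2-\sum_jv_j^2\chi(u_j))$. Sum over the finitely many
sequences, and average over $G$ and the seed. This yields
\[
\E[(\hTTE-\TTE)S]=\E[\tau(\bv)],\qquad \E[S^2]=\sum_j\E[v_j^2\chi(u_j)].
\]
Now apply Cauchy--Schwarz.
\end{proof}

\paragraph*{The Prior with Drift}
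Let $e_r(x)=\cos(r\arccos(2x-1))$ be the Chebyshev polynomials on $[0,1]$. Take
$\bu=(\theta,\gamma,\xi)$ and
\begin{equation}\label{eq:prior}
y_{\ell t}=\tfrac13\gamma_t+\tfrac13\xi_{\ell t}
+\varepsilon\sum_{r=1}^\beta\theta_r\,e_r(x_{\ell t}),
\qquad 0<\varepsilon\le\frac1{3\beta T}.
\end{equation}
These instances lie in $\cM_{\rm bdd}$. Each power $x_{\ell t}^r$ is a multilinear
polynomial in $\bz^t$ of degree at most $r$, with nonnegative coefficients that sum to
one. So the instances lie in $\cM_{\rm drift}$ once $\varepsilon$ is a small enough
constant depending on $\beta$ and $T$.

Write $(K)_r=K(K-1)\cdots(K-r+1)$ and
$\Delta(x,q)=|\arcsin\sqrt x-\arcsin\sqrt q\,|$. The identity
$\sin^2a-\sin^2b=\sin(a-b)\sin(a+b)$ gives
\begin{equation}\label{eq:angle}
|x-q|\le\Delta(x,q)\cdot\min\{1,\ 2\sqrt q+\Delta(x,q)\}.
\end{equation}

\begin{lemma}\label{lem:leak}
Under the prior \eqref{eq:prior} and any network-blind design with budget $p\le1$, for
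all $\ell,t$ and all integers $r\ge0$,
\[
\E\big[\Delta(x_{\ell t},q_t)^{2r}\big]\le24\,r!\,(36/D)^r,\qquad
\E\big[(Dx_{\ell t})_r\big]\le12\,(4Dp/3)^r .
\]
For a Bernoulli schedule with all $p_t\le p$, the same bounds hold with $p_t$ in place
of $q_t$.
\end{lemma}

\begin{proof}
Condition on the seed, on $\theta$ and $\gamma$, and on $B_{\ell'}$ and
$(\xi_{\ell't})_t$ for all $\ell'\ne\ell$. Then $\bz^t$ is a function of
$y=(y_{\ell1},\dots,y_{\ell,t-1})$. Given also $B_\ell=B$, the density of $y$ is
\[
\prod_{t'<t}3\psi(3y_{\ell t'}-\gamma_{t'}-w_{t'}),
\]
where $w_{t'}$ depends on $B$ and on earlier outcomes, and
$|w_{t'}|\le3\varepsilon\beta\le1/T$. Replace $\psi$ by its supremum over shifts of
size at most $1/T$. This gives an upper bound on the density that does not depend on
$B$. As $\psi$ is unimodal, the bound has integral $(1+2\psi(0)/T)^{t-1}\le12$. So for
every $\varphi\ge0$,
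\begin{equation}\label{eq:leak}
\E[\varphi(B_\ell,\bz^t)]\le12\max_\bz\E[\varphi(B_\ell,\bz)],
\end{equation}
where the expectations are conditional and $\bz$ ranges over fixed assignments within
the budget.

Fix such a $\bz$, and drop indices by writing $x=x_{\ell t}$, $q=q_t$ and
$\bar q=q_{\ell t}$. Now $\bar q$ is constant, and $Dx$ is hypergeometric with $D$
draws and mean $D\bar q$. Thus $\E[(Dx)_r]\le(D\bar q)^r$, which gives the second
bound.

Let $\mathrm{KL}$ be the divergence between Bernoulli laws. Hoeffding
\cite[Theorems 1 and 4]{hoeffding} shows that
$\Pr(x\ge w)\le e^{-D\,\mathrm{KL}(w\|\bar q)}$ for $w\ge\bar q$, with or without
replacement, and likewise for the lower tail. By Jensen's inequality,
\[
\mathrm{KL}(w\|\bar q)\ge-2\log\big(\sqrt{w\bar q}+\sqrt{(1-w)(1-\bar q)}\big)
=-2\log\cos\Delta(w,\bar q)\ge\Delta(w,\bar q)^2 .
\]
Hence $\Pr(\Delta(x,\bar q)^2\ge w)\le2e^{-Dw}$, and
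$\E[\Delta(x,\bar q)^{2r}]\le2\,r!\,D^{-r}$.

It remains to show that $\Delta(x,q)\le6\Delta(x,\bar q)$. The distance $\Delta$ is
the integral of $1/(2\sqrt{w(1-w)})$ between its arguments. Let $\nu$ be the value of
$w(1-w)$ at the midpoint of $x$ and $q$. At a fraction $f$ of the way from $x$ to $q$,
concavity and nonnegativity give $2\min\{f,1-f\}\,\nu\le w(1-w)\le2\nu$. Therefore, for
$x\ne q$,
\[
\Delta(x,q)\le\frac{|x-q|}{\sqrt\nu},\qquad
\Delta(x,\bar q)\ge\Delta\Big(x,\frac{x+q}2\Big)\ge\frac{|x-q|}{4\sqrt{2\nu}} .
\]
Since $4\sqrt2<6$, the first bound follows from \eqref{eq:leak}. For a Bernoulli
schedule, $Dx_{\ell t}$ is Binomial$(D,p_t)$, and the same moment calculations apply
directly.
\end{proof}

The next lemma reduces each lower bound with drift to the construction of a flat
polynomial.

\begin{lemma}\label{lem:flat}
Let a polynomial $h$ and points $b_1,\dots,b_T\in[0,1]$ be functions of
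$(G,\bz^1,\dots,\bz^T)$. Suppose that $\deg h\le\beta$, $h(0)=0$, $h(1)=1$, and
$|h|\le H$ on $[0,1]$ for a constant $H$. Suppose also that
\[
(h(x_{\ell t})-h(b_t))^2\le\Phi_{\ell t},
\]
where $\Phi_{\ell t}$ is a function of $(G,\bz^t)$ with $\E[\Phi_{\ell t}]\le\eta$.
Then, under the prior \eqref{eq:prior} and for a universal $c>0$,
\[
\E\big[(\hTTE-\TTE)^2\big]\ge\frac c{H^2(\varepsilon^{-2}+T)+T\eta\,n/d}.
\]
\end{lemma}

\begin{proof}
Write $h=h_0+\sum_{r=1}^\beta h_re_r$. By Parseval's identity, $|h_0|\le H$ and
$\sum_{r\ge1}h_r^2\le2H^2$. Define $\bv$ by the coordinates
\[
v_{\theta_r}=h_r/\varepsilon,\qquad
v_{\gamma_t}=-3\,(h(b_t)-h_0),\qquad
v_{\xi_{\ell t}}=-3\,(h(x_{\ell t})-h(b_t)).
\]
The three contributions to \eqref{eq:prior} cancel, so $L_t\bv=0$. Also
$\tau(\bv)=\lambda\,(h(1)-h(0))\ge1/16$. The variable $\xi_{\ell t}$ affects no
outcome before round $t$, so it is independent of $(G,\bz^t)$, and hence of
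$\Phi_{\ell t}$. It follows that
\[
\sum_j\E[v_j^2\chi(u_j)]\le
\E[\chi(u_1)]\,\big(2H^2\varepsilon^{-2}+36H^2T+9mT\eta\big).
\]
Apply Lemma~\ref{lem:vt}.
\end{proof}

\section{Proofs of the Lower Bounds with Drift}\label{app:drift}

Unless stated otherwise, we take $b_t=q_t$ and $\omega(x)=\prod_t(x-q_t)$. We specify
a polynomial $g$ and set $h(x)=\int_0^xg\big/\int_0^1g$. For
Theorems~\ref{thm:drift} and~\ref{thm:unique}, both $\varepsilon$ and $H$ are
constants, so Lemma~\ref{lem:flat} gives a risk of at least
\begin{equation}\label{eq:master}
c\min\{1,\ d/(n\eta)\}.
\end{equation}

\paragraph*{Theorem~\ref{thm:drift}(a)}
Let $s=\lceil\beta/(2T)\rceil-1$ and $g=\omega^{2s}$. Then $\deg h=2sT+1\le\beta$, and
$H=1$ because $h$ is increasing. The integral $\int_0^1g$ is a positive continuous
function of $(q_t)\in[0,1]^T$, so it is at least $c$. On $[0,1]$ we have
$|\omega(x)|\le|x-q_t|$, and hence $|h(x)-h(q_t)|\le C|x-q_t|^{2s+1}$. By
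\eqref{eq:angle} and Lemma~\ref{lem:leak}, we may take $\eta=Cd^{-(2s+1)}$. Then
\eqref{eq:master} is $c\min\{1,d^{2s+2}/n\}$.

\paragraph*{Theorem~\ref{thm:drift}(b) when $dp\ge1$}
Let $k=\lceil\beta/T\rceil$ and $g(x)=\omega(x)^{k-1}x^{\beta-1-(k-1)T}$. This
polynomial is monic of degree $\beta-1$, and its zeros lie in
$[0,4p/3]\subseteq[0,4/9]$. Comparing factor by factor,
$g(\frac49+w)\ge|g(\frac49-w)|$ for $0\le w\le\frac49$. Hence
\[
\int_0^1g\ \ge\ \int_{8/9}^1g\ \ge\ \tfrac19\big(\tfrac49\big)^{\beta-1},
\]
and $H\le C$. Since $g$ vanishes to order at least $k-1$ at $q_t$,
\[
|h(x)-h(q_t)|\le C\,|x-q_t|^k\,(p+|x-q_t|)^{\beta-k}.
\]
By \eqref{eq:angle}, Lemma~\ref{lem:leak} and $1/d\le p$, we have
$\E|x_{\ell t}-q_t|^{2r}\le C(p/d)^r$ for $r\le\beta$. The square of the last display,
at $x=x_{\ell t}$, therefore has expectation at most
\[
C\big((p/d)^kp^{2\beta-2k}+(p/d)^\beta\big)\le Cp^{2\beta}(dp)^{-k}.
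\]
Use this as $\eta$ in \eqref{eq:master}.

\paragraph*{Theorem~\ref{thm:drift}(b) when $dp<1$}
Take $b_t=0$ and $h(x)=(Dx)_\beta/(D)_\beta$. Since $D\ge\beta$, we have
$(D)_\beta\ge(D/\beta)^\beta$, so $H=\beta^\beta$ is allowed. The polynomial
$(K)_\beta^2$ counts ordered pairs of injections from $[\beta]$ into $[K]$. Sorting the
pairs by the size of the union of their images writes it as a fixed nonnegative
combination of $(K)_\beta,\dots,(K)_{2\beta}$. Lemma~\ref{lem:leak} then gives
\[
\E[h(x_{\ell t})^2]\le C(dp)^\beta d^{-2\beta}=C(p/d)^\beta .
\]
Use this as $\eta$ in \eqref{eq:master}. For a Bernoulli schedule, repeat both cases
with $p_t$ in place of $q_t$.

\paragraph*{Theorem~\ref{thm:unique}}
Write $\beta=(2s+2)T$, and take $b_t=p_t$ and $\omega(x)=\prod_t(x-p_t)$. By
hypothesis, \eqref{eq:turan} fails. So some $P$ of degree less than $T$ has
$\int_0^1P\omega^{2s+1}=1$. Let $g=P\omega^{2s+1}$. Then $\deg h\le\beta$ and
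$|h(x)-h(p_t)|\le C|x-p_t|^{2s+2}$. By \eqref{eq:angle} and Lemma~\ref{lem:leak}, we
may take $\eta=Cd^{-(2s+2)}=Cd^{-\beta/T}$ in \eqref{eq:master}.

\paragraph*{Theorem~\ref{thm:uniform}}
Take $\varepsilon=1/(3\beta T)$, and put
\[
\mu=\min\Big\{\frac\beta T,\frac d{T^2}\Big\},\qquad
s=\Big\lfloor\frac\mu{1600}\Big\rfloor,\qquad
J=1+\max\Big\{0,\log\frac d{\beta T}\Big\}.
\]
Checking the cases $d\le\beta T$ and $d>\beta T$ gives $\mu J\ge\Lambda$. Also
$J\le1+\log d$ and $\mu T^2/d=e^{1-J}$.

Rescale $\omega$ to have supremum norm one on $[0,1]$, and let $g=\omega^{2s}$. Since
$2sT<\beta$, we have $\deg h\le\beta$, and again $H=1$. Markov's inequality gives
$|g'|\le2\beta^2$. As $g$ is nonnegative with maximum one, $\int_0^1g\ge1/(4\beta^2)$.
Bernstein's inequality for $\omega(\sin^2\phi)$ gives
$|\omega(x)|\le2T\Delta(x,q_t)$. Hence
\[
|h(x)-h(q_t)|\le4\beta^2\big(2T\Delta(x,q_t)\big)^{2s}.
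\]
Apply Lemma~\ref{lem:leak} with $r=2s$, using $(2s)!\le(2s)^{2s}$ and $D\ge d/2$. The
square of the right side, at $x=x_{\ell t}$, has expectation at most
\[
384\,\beta^4\Big(\frac{576\,sT^2}d\Big)^{2s}
\le384\,\beta^4e^{-2sJ}\le Cd^6e^{-\Lambda/800}.
\]
Here $0^0=1$, and we used $576e/1600<1$ and $2sJ\ge\Lambda/800-2J$.
Lemma~\ref{lem:flat} now bounds the risk below by
$c\,d^{-6}\min\{1,e^{\Lambda/800}/n\}$, with $c$ universal. Since $d\ge2$, the constant
can be absorbed into the power of $d$. \qed

\section{Proof of the Lower Bound in Theorem~\ref{thm:stable}}\label{app:stable}

Use the same random network. Take $\bu=(\theta,\xi)$, $\varepsilon=1/(2\beta+2)$, and
\[
y_{\ell t}=\varepsilon\sum_{r=0}^\beta(\theta_r+\xi_{\ell r})\,x_{\ell t}^r .
\]
These instances lie in $\cM_{\rm stable}$. No fresh noise enters in later rounds, so
Lemma~\ref{lem:leak} does not apply. We replace it with the following lemma.

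\begin{lemma}\label{lem:cells}
Under this prior and any network-blind design,
$(\E|x_{\ell t}-q_t|^r)^{1/r}\le C_{r,T}\,D^{-1/2}$ for all $\ell$, $t$ and $r\ge1$.
\end{lemma}

\begin{proof}
Condition on the seed, on $\bu$, and on all $B_{\ell'}$ with $\ell'\ne\ell$. Write
$B=B_\ell$ and $V=U\cup B$. For a word $w\in\{0,1\}^t$, let $V_w$ be the set of members
of $V$ whose first $t$ treatments spell $w$. Let $\mathcal F_t$ be generated by the
counts $|B\cap V_w|$ for words of length at most $t$.

The outcomes of the first $t$ rounds depend on $B$ only through these counts. By
induction on $t$, the sets $V_w$ for words of length $t+1$ are
$\mathcal F_t$-measurable. Moreover, given $\mathcal F_t$, the set $B$ is uniform among
the subsets of $V$ that have the recorded counts.

Put $E_w=|B\cap V_w|-D|V_w|/|V|$, which is zero for the empty word and whenever $V_w$
is empty. Let $w$ have length $t$ with $V_w$ nonempty, and let $w'$ extend it by one
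letter. Given $\mathcal F_t$, the count $|B\cap V_{w'}|$ is hypergeometric with at most
$D$ draws and mean $|B\cap V_w|\,|V_{w'}|/|V_w|$. Thus
\[
E_{w'}=\frac{|V_{w'}|}{|V_w|}\,E_w+\zeta ,
\]
where $\zeta$ is that count minus its conditional mean. Hoeffding's bound
$\Pr(|\zeta|\ge a)\le2e^{-2a^2/D}$ gives $\|\zeta\|_{L^r}\le C_r\sqrt D$. By
induction, $\|E_w\|_{L^r}\le C_rt\sqrt D$ for words of length $t$.

Finally, $D(x_{\ell t}-q_{\ell t})$ is the sum of $E_w$ over the $2^{t-1}$ words of
length $t$ that end in $1$, and $|x_{\ell t}-q_t|\le2|x_{\ell t}-q_{\ell t}|$.
\end{proof}

Let $k=\lfloor\beta/T\rfloor\ge1$, and define
\[
\omega(x)=\prod_t(x-q_t),\qquad \omega_\ell(x)=\prod_t(x-x_{\ell t}),\qquad
Z=\omega(1)^k-\omega(0)^k .
\]
Since all $q_t\le4/9$, we have $Z\ge(5/9)^{kT}-(4/9)^{kT}>0$. Put
\[
h=\omega^k/Z,\qquad h_\ell=(\omega-\omega_\ell)^k/Z .
\]
Both have degree at most $\beta$. They agree at every $x_{\ell t}$, because
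$\omega_\ell$ vanishes there. Let the $\theta$-coordinates of $\bv$ be the monomial
coefficients of $h$, and let its $\xi_\ell$-coordinates be those of $-h_\ell$. Then
$L_t\bv=0$ for all $t$.

The coefficients of $h$ are bounded by $C$. Those of $h_\ell$ are bounded by
$C\rho_\ell^k$, where $\rho_\ell=\max_t|x_{\ell t}-q_t|$. By Lemma~\ref{lem:cells},
\[
\E[\tau(\bv)]=\lambda\varepsilon\Big(1-\frac1m\sum_\ell\E[h_\ell(1)-h_\ell(0)]\Big)
\ge\lambda\varepsilon\,(1-Cd^{-k/2})\ge\frac{\lambda\varepsilon}2
\]
once $d\ge d_0(\beta,T)$. The variable $\rho_\ell$ may depend on $\xi_{\ell r}$, but
Cauchy--Schwarz and Lemma~\ref{lem:cells} give
\[
\E[\rho_\ell^{2k}\chi(\xi_{\ell r})]
\le\big(\E[\rho_\ell^{4k}]\;\E[\chi(\xi_{\ell r})^2]\big)^{1/2}\le Cd^{-k}.
\]
Hence $\sum_j\E[v_j^2\chi(u_j)]\le C(1+md^{-k})$. Since $m\le n/d$,
Lemma~\ref{lem:vt} bounds the risk below by $c\min\{1,d^{k+1}/n\}$. \qed

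\end{document}
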